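\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The power of exact tests of fit for relational models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The fit of a relational, or log-linear, model may be tested by referring the likelihood ratio (Bregman) statistic either to the chi-squared distribution or to its exact conditional distribution. For a fixed model, the two procedures agree when the expected counts are large. This paper determines how large the counts have to be when the model is large, too. For almost every relational model with $I$ cells, $J$ effects and $K=I-J$ degrees of freedom, where $J$ and $K$ are both of order $I$, there is a sharp threshold
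$$
m^*=\frac{I}{2\pi eK}\left(\frac{I}{4e}\right)^{J/K}.
$$
If all expected counts exceed $(1+\eps)m^*$, the exact test has the full chi-squared power in almost every direction. If all are below $(1-\eps)m^*$, every exact (similar) test is asymptotically a coin toss, even against alternatives far beyond the chi-squared detection boundary. The threshold is the same under Poisson and multinomial sampling, with or without the overall effect. The proof rests on two results that apply to arbitrary designs: a criterion for the agreement of the two tests, and a description of all exact tests of a relational model for probabilities.
\end{abstract}

\section{Introduction}

A relational model (Klimova, Rudas and Dobra, 2012) attaches effects to $J$ arbitrary subsets of a set of $I$ cells. It assumes that
$$
\log\delta=\A'\beta ,
$$
where the rows of the $J\times I$ design matrix $\A$ are the indicators of the subsets. The matrix has rank $J$ and no zero column. The vector $\delta$ consists either of Poisson intensities $\lambda$ or of multinomial probabilities $p$, and the two models are denoted by $RM_\lambda(\A)$ and $RM_p(\A)$. The model has the overall effect if $\one'$ is in the row space of $\A$. Otherwise, $RM_p(\A)$ is a curved exponential family.

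Klimova and Rudas (2016) studied a fixed model, with the smallest expected count tending to infinity, and obtained the chi-squared limit with $K=I-J$ degrees of freedom for the Pearson and Bregman statistics. When such an approximation is in doubt, the standard remedy is an exact test, obtained by conditioning on the subset sums (Agresti, 1992; Diaconis and Sturmfels, 1998). The level of an exact test is right for every sample size. The question studied here is what sample size it needs in order to have power.

The answer is given for all but a vanishing fraction of the design matrices with $J$ and $K$ both of order $I$. As the expected counts pass the value
\begin{equation}\label{mstar}
m^*=\frac{I}{2\pi eK}\left(\frac{I}{4e}\right)^{J/K},
\end{equation}
the local power of exact tests jumps from the trivial value to the largest possible one. Because the exponent $J/K$ may be arbitrarily large, no rule requiring the counts to exceed a fixed power of the number of cells can guarantee that an exact test is useful.

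Section \ref{scope} explains the result and its limits informally. Section \ref{exact} describes the exact tests of a relational model, including the curved case, where they need not be conditional tests. Section \ref{agree} deals with arbitrary designs. It identifies the number of degrees of freedom lost by conditioning, shows that this number decides whether the exact and the chi-squared tests agree, and bounds it by an entropy. Section \ref{threshold} contains the main results, Theorem \ref{mainP} for intensities and Theorem \ref{mainM} for probabilities. The lemmas are proved in the Appendix.

The closest earlier work is reviewed next. Haberman (1977) gave conditions for the unconditional chi-squared approximation in growing tables, and McCullagh (1986) approximated the conditional distributions of goodness-of-fit statistics when there are many cells and few parameters. It is well known that conditioning may leave nothing to test. Barber and Janson (2022) discuss this for continuous covariates and for curved families. McCormack (2025) studies the smallest sample size at which a non-trivial unbiased test exists, and shows that a log-linear hypothesis with irrational coefficients may have none. These works do not locate the point at which an exact test of a large $0$--$1$ design acquires power.

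Several tools come from other fields. That random subset sums can determine a vector is familiar from coin weighing and pooled data (Erd\H{o}s and R\'enyi, 1963; Scarlett and Cevher, 2017), where the entries are bounded and $J$ is of order $I/\log I$. The constant $2\pi e$ and the union bound in Lemma \ref{decode} are those of Poltyrev (1994) for lattice codes. The count of integer vectors in Lemma \ref{typical} uses ideas of Littlewood--Offord theory (Hal\'asz, 1977; Rudelson and Vershynin, 2008; Ferber et al., 2021), but has to be carried out here with the exact exponential constant. Theorem \ref{area} is modeled on the derivative formulas of Guo, Shamai and Verd\'u (2005) and the area theorem of M\'easson, Montanari and Urbanke (2008). All-or-nothing transitions in estimation were studied by Reeves, Xu and Zadik (2019). A test depends on fluctuations of order $K^{1/2}$ in a statistic of order $K$, and Theorem \ref{criterion} supplies the passage from estimation to this finer scale.

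\section{On the meaning and the limits of the results}\label{scope}

An exact conditional test compares the observed table with the other tables that have the same subset sums. These tables lie on a lattice of dimension $K$. Under independence in a two-way table, the lattice is fine: changing four cells by one unit gives another such table. When the subsets have no special structure, the lattice is coarse, and it may happen that no competitor is nearly as likely as the observed table.

A heuristic volume calculation suggests that, with expected counts near $m$, about $(m/m^*)^{K/2}$ competitors fit the model as well as the data do. The theorems confirm both conclusions that this suggests. Below $m^*$, the conditional distribution is concentrated on the observed table. Above $m^*$, it is rich enough to reproduce the chi-squared p-value. For $I=1000$ and $J=750$, formula (\ref{mstar}) gives about $180{,}000$ observations per cell. If there are more than twice as many effects as degrees of freedom, there is even a range of sample sizes where the asymptotic test is valid and powerful, while no exact test has power (Corollary \ref{gap}).

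Four qualifications are needed. First, a test is called exact here if its rejection probability equals the level throughout the model. The negative result also covers conservative conditional tests, but not conservative unconditional ones. Second, above the threshold, the power is obtained for almost all directions of departure, rather than for all. Third, (\ref{mstar}) concerns typical designs, with all expected counts on the same side of $m^*$. Other cases are addressed only by the criterion of Section \ref{agree}. Fourth, nothing is claimed about the cost of computing an exact p-value.

\section{Exact testing in relational models}\label{exact}

Let $a_1,\dots,a_I$ be the columns of $\A$, and let $w_i=\one'a_i$, with extreme values $w_{\min}$ and $w_{\max}$. A table is a vector $y\in\mathbb Z^I_{\ge0}$, and $y_+$ is its total. The finite set of tables with $\A y=t$ is the fiber of $t$. The Euclidean norm is denoted by $|\cdot|$, and $\Delta[v]$ is the diagonal matrix with diagonal $v$. Fix $0<\alpha<1$. A test $\phi$, with values in $[0,1]$, is \emph{exact} if $\E\phi(Y)=\alpha$ under every distribution in the model.

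Under $RM_\lambda(\A)$, the statistic $T=\A Y$ is complete and sufficient. The conditional distribution $\nu$ on a fiber is proportional to $1/\prod_i y_i!$. By completeness, a test is exact if and only if its $\nu$-average over every fiber is $\alpha$. In that case $\phi(y)-\alpha=\sum_{z}\nu(z)\{\phi(y)-\phi(z)\}$, with $z$ running over the fiber containing $y$, and so
\begin{equation}\label{coin}
|\phi(y)-\alpha|\le 1-\nu(y).
\end{equation}
Let
$$
B(y,\lambda)=2\sum_i\{y_i\log(y_i/\lambda_i)-y_i+\lambda_i\}.
$$
The Bregman statistic $B(Y)$ is the infimum of $B(Y,\lambda)$ over $RM_\lambda(\A)$. The \emph{exact Bregman test} rejects when $U\le\alpha$, where $U$ is the upper tail probability of $B(Y)$ under $\nu$, with ties randomized. Under the model, $U$ is uniform and independent of $T$.

As an example, take the crab data $y=(11,2,36)'$ analyzed by Klimova and Rudas (2016), with the model $\delta_3=\delta_1\delta_2$. The fiber consists of the $39$ tables $(47-j,38-j,j)'$. Had the total $49$ been fixed in advance, only the observed table would remain, and every conditional test would be trivial. Non-trivial exact tests exist nevertheless. For two observations, $\alpha+c(Y_3-Y_1Y_2)$, with a small constant $c$, is one. A negative result for probabilities therefore requires a substitute for completeness.

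The substitute is obtained by conditioning in a larger, unobserved sample, whose size is left free. Let $\phi$ be a test based on $N$ observations. For a table $z$ with $z_+\ge N$, let $\bar\phi(z)$ be the average of $\phi$ over the subsamples of size $N$ drawn from $z$ without replacement. Let $\bar\nu$ be the distribution on a fiber that is proportional to $\binom{z_+}{z}=z_+!/\prod_iz_i!$. These weights count sample paths, as in the sequential estimators of Girshick, Mosteller and Savage (1946).

\begin{theorem}\label{neyman}
A test $\phi$ is exact for $RM_p(\A)$ if and only if the $\bar\nu$-average of $\bar\phi$ equals $\alpha$ on every non-empty fiber with $\one't\ge Nw_{\max}$. Consequently, every exact test satisfies
\begin{equation}\label{coinM}
|\bar\phi(z)-\alpha|\le1-\bar\nu(z)\qquad\text{whenever } z_+\ge Nw_{\max}/w_{\min}.
\end{equation}
\end{theorem}

\begin{proof}
The model consists of the vectors $p_i=\theta^{a_i}$, where $\theta\in\mathbb R^J_{>0}$ and $W(\theta)=\sum_i\theta^{a_i}=1$. Thus $\phi$ is exact if and only if
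$$
\Gamma(\theta)=\sum_{y_+=N}\binom Ny\{\phi(y)-\alpha\}\theta^{\A y}
$$
vanishes at all positive solutions of $W=1$.

The polynomial $1-W$ is irreducible. Indeed, its degree in each variable is one, so a factorization could be written as $(1-f)(1-g)$, where $f$ and $g$ are non-zero, have no constant terms, and involve disjoint sets of variables. Setting either set of variables to zero shows that $f$ and $g$ have non-negative coefficients. But then $W=f+g-fg$ has a negative coefficient, which is impossible.

Write $1-W=W_0-\theta_1W_1$, where $W_0$ and $W_1$ are free of $\theta_1$. For all small positive $\theta_2,\dots,\theta_J$, the value $\theta_1=W_0/W_1$ is positive and solves $W=1$. If $\phi$ is exact, the rational function $\Gamma(W_0/W_1,\theta_2,\dots,\theta_J)$ is therefore zero, and $1-W$ divides $\Gamma$ by Gauss's lemma. Conversely, divisibility implies exactness.

Because $\deg\Gamma\le Nw_{\max}$, divisibility holds if and only if the formal power series
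$$
\frac{\Gamma}{1-W}=\sum_{n\ge0}\Gamma W^n=\sum_{z_+\ge N}\binom{z_+}{z}\{\bar\phi(z)-\alpha\}\theta^{\A z}
$$
has no terms of degree $Nw_{\max}$ or more. Every table with $\one'\A z\ge Nw_{\max}$ has $z_+\ge N$, so this is the stated condition. Inequality (\ref{coinM}) follows in the same way as (\ref{coin}).
\end{proof}

\section{Agreement of the exact and the chi-squared tests}\label{agree}

From now on, a sequence of models with $I\to\infty$ is considered, and the index is suppressed. The letters $c$ and $C$ denote positive constants that may change from line to line. For $\lambda>0$ and $Y\sim Pois(\lambda)$, set
\begin{gather*}
X=\Delta[\lambda^{-1/2}](Y-\lambda),\qquad
\PP=\Id-\Delta[\lambda^{1/2}]\A'(\A\Delta[\lambda]\A')^{-1}\A\Delta[\lambda^{1/2}],\\
Q=|\PP X|^2,\qquad Z=(Q-K)/\sqrt{2K}.
\end{gather*}
The matrix $\PP$ is an orthogonal projection of rank $K$, and it does not change when $\lambda$ is multiplied by a scalar. The vector $(\Id-\PP)X$ is a function of $T$.

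The quadratic form $Q$ is the common leading term of the Pearson and Bregman statistics. It involves the true $\lambda$ and serves as the benchmark. The exact test is said to \emph{agree with the chi-squared test} at $\lambda$ if
\begin{equation}\label{agreement}
U=1-\Phi(Z)+o_p(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. As $K\to\infty$, the right hand side is the $\chi^2_K$ p-value of $Q$, up to $o_p(1)$.

Power is evaluated at $\mu=\lambda+\Delta[\lambda^{1/2}]h$. For fixed $x>0$, a \emph{local alternative of size $x$} is obtained by drawing
\begin{equation}\label{local}
h\sim\mathcal N(0,u\PP),\qquad u=x\sqrt{2/K},
\end{equation}
and conditioning on $\max_i|h_i|\le1$. This event has probability at least $1-2Ie^{-1/(2u)}$, which tends to $1$ when $K$ is of order $I$. Thus the direction of $h$ is essentially uniform in the residual space, and the noncentrality is $|h|^2\sim x\sqrt{2K}$. The corresponding chi-squared power is $\Phi(x-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

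Two lemmas are needed. The second one, and later proofs, use the elementary inequality
\begin{equation}\label{cubic}
|2(r\log r-r+1)-(r-1)^2|\le|r-1|^3,\qquad r\ge0.
\end{equation}

\begin{lemma}\label{coupling}
Scalar variables $Y\sim Pois(m)$ and $G\sim\mathcal N(0,1)$ can be coupled so that $|Y-m-\sqrt m\,G|\le C(1+G^2)$, with an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{clt}
Let $K\ge\kappa I$ for a fixed $\kappa>0$, and let $\min_i\lambda_i\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $Y\sim Pois(\mu)$, with $\max_i|\mu_i/\lambda_i-1|\to0$ and $|h|^2=o(K)$, while $Z$ is still computed from $\lambda$. Then
$$
\mathcal L\Big(Z-\frac{|\PP h|^2+\sum_iP_{ii}h_i\lambda_i^{-1/2}}{\sqrt{2K}}\Big)\to\mathcal N(0,1).
$$
In particular, under a local alternative of size $x$, $\mathcal L(Z\mid h)\to\mathcal N(x,1)$ in probability.
\item[(ii)] Suppose $\lambda\in RM_\lambda(\A)$, and $Y$ is Poisson or multinomial with mean $\lambda$. Then $B(Y)=Q+g(T)+o_p(\sqrt K)$ for some function $g$.
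\end{enumerate}
\end{lemma}

For Gaussian data, the residual $\PP X$ would be independent of $T$. For counts, $T$ may reveal a part of it. With $\bar X=\E(X\mid T)$, define
$$
L(\lambda)=\E|\PP\bar X|^2 .
$$
This number lies between $0$ and $K$, and it may be read as the number of degrees of freedom lost by conditioning. It is defined for every $\lambda>0$, in the model or not. Up to an arbitrarily small change of the sample size, the two tests agree if and only if this loss is negligible.

\begin{theorem}\label{criterion}
Let $K\ge\kappa I$, $\lambda\in RM_\lambda(\A)$ and $\min_i\lambda_i\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $L(s\lambda)=o(I)$ for some sequence $s$ bounded away from $0$ and $1$, $0<s<1$. Then (\ref{agreement}) holds, and the power of the exact Bregman test against a local alternative of size $x$ converges in probability to $\Phi(x-z_\alpha)$. No test of asymptotic level $\alpha$ has a larger limiting average power.
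\item[(ii)] If (\ref{agreement}) holds, then $L(\lambda)=o(I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The likelihood ratio of the local alternative is identified first. It is then shown that $T$ cannot detect this alternative, and this forces $Z$ to be asymptotically independent of $T$.

For every $h\in\mathbb R^I$, let $\ell_h(Y)=\prod_i(1+h_i\lambda_i^{-1/2})^{Y_i}\exp(-h_i\lambda_i^{1/2})$. When $\mu>0$, this is the density of $Pois(\mu)$ with respect to $Pois(\lambda)$. For all real $h$ and $\tilde h$, one has $\E\,\ell_h\ell_{\tilde h}=\exp(h'\tilde h)$. Let $\Lambda$ be the average of $\ell_h$ over (\ref{local}), without the conditioning. Then
$$
\E\Lambda^2=(1-u^2)^{-K/2}\to e^{x^2}.
$$
By the Cauchy--Schwarz inequality, the part of the average that comes from $\max_i|h_i|>1$ has second moment at most $(1-4u^2)^{-K/4}\,\Prob(\max_i|h_i|>1)\to0$. So $\Lambda$ differs by $o(1)$ in $L^2$ from the likelihood ratio of the local alternative, and this alternative is contiguous.

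Let $G\sim\mathcal N(0,1)$. For bounded continuous $\psi$, Lemma \ref{clt} gives $\E\Lambda\psi(Z)\to\E e^{xG-x^2/2}\psi(G)$, and hence
$$
\E\{\Lambda-\psi(Z)\}^2\to\E\{e^{xG-x^2/2}-\psi(G)\}^2 .
$$
Taking for $\psi$ truncations of the exponential, one obtains
\begin{equation}\label{LR}
\Lambda=e^{xZ-x^2/2}+o_p(1).
\end{equation}

Next, let $F$ be a function of $T$ with $|F|\le1$, and put $\Psi(h)=\E F\ell_h$. Let $s_1=(1-s)/2$, and write $Y=Y^{(1)}+Y^{(2)}+Y^{(3)}$, with independent Poisson summands of means $s\lambda$, $s_1\lambda$ and $s_1\lambda$. Denote their standardized versions by $X^{(j)}$. Let $\ell_h^{(j)}$ be the likelihood ratio that adds $\Delta[\lambda^{1/2}]h$ to the mean of $Y^{(j)}$. Then
$$
\Psi(a+b+h)=\E\,F\,\ell_a^{(1)}\ell_b^{(2)}\ell_h^{(3)} .
$$
This holds for small arguments by the additivity of the Poisson distribution, and for all arguments because both sides are entire functions. Differentiation in $a$ and $b$ at zero gives
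$$
\sum_{i,j}P_{ij}\,\partial_i\partial_j\Psi(h)=(ss_1)^{-1/2}\,\E\big[F\,(\PP X^{(1)})'X^{(2)}\,\ell_h^{(3)}\big].
$$
Since $F$ depends on $Y^{(1)}$ only through $\A Y^{(1)}$, the vector $X^{(1)}$ may be replaced by $\bar X^{(1)}=\E(X^{(1)}\mid\A Y^{(1)})$. The second moment of $(\PP\bar X^{(1)})'X^{(2)}$ is $L(s\lambda)$. The average of $\ell^{(3)}_h$ over $h\sim\mathcal N(0,v\PP)$ has second moment $(1-v^2/s_1^2)^{-K/2}$, which is bounded for $v\le u$. The heat equation now yields
$$
\Big|\frac{d}{dv}\,\E_{h\sim\mathcal N(0,v\PP)}\Psi(h)\Big|\le C\sqrt{L(s\lambda)},\qquad 0<v\le u.
$$
The interchanges are justified by the bound $|\Psi(h)|\le e^{|h|^2/2}$ on $\mathbb C^I$, by $\E(\ell_h^{(3)})^2=e^{|h|^2/s_1}$, and by $u\to0$. Integration over $v$ gives
\begin{equation}\label{blind}
|\E F\Lambda-\E F|\le Cu\sqrt{L(s\lambda)}\to0 .
\end{equation}

Let $F$ be an indicator, and pass to a subsequence along which $(F,Z)$ converges in distribution to $(F_0,Z_0)$. By (\ref{LR}), (\ref{blind}) and the uniform integrability of $\Lambda$, one has $\E F_0e^{xZ_0-x^2/2}=\E F_0$ for every $x>0$. By the uniqueness of Laplace transforms, $\Prob(F_0=1,Z_0\le z)=\Phi(z)\E F_0$. Apply this to the events that $\Prob(Z\le z\mid T)$ is above $\Phi(z)+\eps$, or below $\Phi(z)-\eps$. Both must have probability tending to zero, so $\mathcal L(Z\mid T)\to\mathcal N(0,1)$ in probability. Together with Lemma \ref{clt}(ii), this proves (\ref{agreement}).

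By contiguity, (\ref{agreement}) also holds under the local alternative, and Lemma \ref{clt}(i) gives the power. Optimality follows from (\ref{LR}) and the Neyman--Pearson lemma.

(ii) Let $f(t)=\Prob(T=t)$, and let $e_i$ be the $i$th unit vector. The Poisson identity $\E Y_i\psi(Y)=\lambda_i\E\psi(Y+e_i)$ shows that
\begin{equation}\label{ratio}
r_i:=f(T-a_i)/f(T)=\E(Y_i\mid T)/\lambda_i=1+\lambda_i^{-1/2}\bar X_i .
\end{equation}
Put $F=\log f(T)$. As $r\log^2r\le(r-1)^2$, one has $\E Y_i\log^2r_i\le\E\bar X_i^2\le1$. The Poincar\'e inequality for the Poisson distribution gives
$$
\operatorname{Var}F\le\sum_i\lambda_i\E\{\log f(T+a_i)-\log f(T)\}^2=\sum_i\E Y_i\log^2r_i\le I .
$$
Write $Q=\sum_iX_i(\PP X)_i$. Adding $e_i$ to $Y$ increases $(\PP X)_i$ by $P_{ii}\lambda_i^{-1/2}$, so two applications of the Poisson identity give
$$
\E F(Q-K)=-\sum_i\E(\PP X)_i\,\xi_i,\qquad \xi_i=\lambda_i^{-1/2}Y_i\log r_i ,
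$$
where $\xi_i=0$ if $Y_i=0$. By (\ref{ratio}), $\xi_i-\bar X_i\to0$ in probability, uniformly in $i$. Also, $\xi_i=(Y_i/\lambda_i)^{1/2}\cdot Y_i^{1/2}\log r_i$ is bounded in $L^{7/4}$, so the convergence holds in $L^{4/3}$. Because $(\PP X)_i$ is bounded in $L^4$, it follows that $\E F(Q-K)=-L(\lambda)+o(I)$. Therefore
$$
L(\lambda)\le\sqrt{2KI}\,\big[\E\{\E(Z\mid T)\}^2\big]^{1/2}+o(I).
$$
Under (\ref{agreement}), $Z-\Phi^{-1}(1-U)\to0$ in probability, and also in $L^2$, since $\E Z^2\to1$. As $U$ is independent of $T$, $\E(Z\mid T)\to0$ in $L^2$, which completes the proof.
\end{proof}

The loss $L$ is hard to compute directly, but its integral over the sample size can be bounded. Let $H$ denote the Shannon entropy, and for $Y\sim Pois(\lambda)$, set
$$
D(\lambda)=\tfrac12\log\det\big\{2\pi e(\A\Delta[\lambda]\A'+\Id/12)\big\}-H(T)+2\sum_i\lambda_i^{-1/2}.
$$

\begin{theorem}\label{area}
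For every design, $D$ is non-negative and non-increasing in each coordinate on $[1,\infty)^I$. On this set,
$$
\int_1^\infty L(s\lambda)\,\frac{ds}{s}\le2D(\lambda).
$$
\end{theorem}

\begin{proof}
Add to $T$ an independent vector that is uniform on the unit cube. The sum has differential entropy $H(T)$ and covariance matrix $\A\Delta[\lambda]\A'+\Id/12$. The normal distribution maximizes the entropy for a given covariance, so $D\ge0$.

One has $\partial f(t)/\partial\lambda_i=f(t-a_i)-f(t)$. The entropy may be differentiated term by term, because $0\le-\log f(\A y)\le-\log\Prob(Y=y)$. This gives $\partial H(T)/\partial\lambda_i=\E\,r_i\log r_i$. By (\ref{cubic}), (\ref{ratio}) and $\E|\bar X_i|^3\le\E|X_i|^3\le2$,
$$
2\lambda_i\,\partial H(T)/\partial\lambda_i\ge\E\bar X_i^2-2\lambda_i^{-1/2}.
$$
The two terms of $\bar X=(\Id-\PP)X+\PP\bar X$ are uncorrelated, so $\E\bar X_i^2=1-P_{ii}+\E(\PP\bar X)_i^2$. The operator $2\lambda_i\,\partial/\partial\lambda_i$, applied to the first term of $D$, gives
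$$
\lambda_ia_i'(\A\Delta[\lambda]\A'+\Id/12)^{-1}a_i\le1-P_{ii}.
$$
Hence $2\lambda_i\,\partial D/\partial\lambda_i\le-\E(\PP\bar X)_i^2$. This proves monotonicity. Summation over $i$ gives $2s\,dD(s\lambda)/ds\le-L(s\lambda)$, and integration completes the proof.
\end{proof}

\begin{corollary}\label{entropy}
In the setting of Theorem \ref{criterion}, suppose that $D(m\one)=o(I)$ and $\min_i\lambda_i\ge(1+\eps)m$, for a sequence $m\ge1$ and a fixed $\eps>0$. Then the conclusions of part (i) hold. In particular, they hold for every sequence of designs with $J\log I=o(I)$.
\end{corollary}

\begin{proof}
By Theorem \ref{area}, $D(\lambda/(1+\eps))=o(I)$, and so $L(s\lambda)=o(I)$ for some $s$ between $(1+\eps)^{-1}$ and $(1+\eps)^{-1/2}$. For the last claim, take $m=\min(I,\min_i\lambda_i/2)$. Hadamard's inequality gives $D(m\one)\le CJ\log I+2Im^{-1/2}=o(I)$.
\end{proof}

\section{The threshold for typical relational models}\label{threshold}

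In this section, $\kappa\le J/I\le1-\kappa$ for a fixed $\kappa>0$, so that $I^c\le m^*\le I^C$. A sequence of design matrices is called \emph{typical} if
\begin{enumerate}
\item[(a)] $w_{\max}/w_{\min}=1+o(1/\log I)$;
\item[(b)] $\det(\A\A'+\Id)\le e^{o(I)}(2\pi em^*)^K$;
\item[(c)] for every fixed $x>0$, at most $e^{o(I)}x^K$ non-zero integer vectors $v$ satisfy $\A v=0$ and $|v|\le x\sqrt{Km^*}$.
\end{enumerate}
The first lemma justifies the name.

\begin{lemma}\label{typical}
There are sets $\mathcal A_I$ of design matrices, containing a fraction $1-o(1)$ of all $J\times I$ matrices with entries $0$ and $1$, such that every sequence chosen from them is typical. A typical sequence remains typical if the overall effect is added.
\end{lemma}

The second lemma says that, below the threshold, the subset sums determine the table. Let
$$
\Omega=\min\big(I,\sqrt{Im^*}\big).
$$
This quantity exceeds $\sqrt K$, the scale of the noncentrality of local alternatives, by a power of $I$. It is of order $K$ when $J\ge K$.

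\begin{lemma}\label{decode}
Let $\A$ be typical and $0<\eps<1$. There is a $c>0$ such that, for all large $I$ and every $\lambda>0$ with $\max_i\lambda_i\le(1-\eps)m^*$, some map $d$ satisfies
$$
\Prob\{d(\A Y)\ne Y\}\le e^{-c\Omega},\qquad Y\sim Pois(\lambda).
$$
\end{lemma}

The main result for intensities can now be proved.

\begin{theorem}\label{mainP}
Let $\A$ be typical, $\lambda\in RM_\lambda(\A)$, and let $0<\eps<1$ be fixed.
\begin{enumerate}
\item[(i)] If $\min_i\lambda_i\ge(1+\eps)m^*$, the exact Bregman test agrees with the chi-squared test at $\lambda$. Its power against a local alternative of size $x$ converges in probability to the optimal value $\Phi(x-z_\alpha)$.
\item[(ii)] If $\max_i\lambda_i\le(1-\eps)m^*$, then $\E_\mu|\phi(Y)-\alpha|\to0$ for every sequence of exact tests $\phi$ and every sequence of alternatives $\mu$ with $B(\mu,\lambda)=o(\Omega)$.
\end{enumerate}
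\end{theorem}

\noindent For $1\le m\le I^C$, the model contains the vector $\lambda_i=m^{w_i/w_{\max}}$, whose components are all $m(1+o(1))$ by (a). Thus both cases occur, and the constant in $m^*$ cannot be changed.

\begin{proof}
(i) The argument uses recovery just below the threshold to exhaust the integral in Theorem \ref{area}, so that no loss is left above it. Fix $0<\eta<1$, and let $m=(1-\eta)m^*$ and $Y\sim Pois(m\one)$. Let $\mathcal E$ be the event that the map of Lemma \ref{decode} fails, and let $\imath(y)=-\log\Prob(Y=y)$. Then
$$
H(Y\mid T)\le\log2+\Prob(\mathcal E)H(Y\mid\mathcal E)\le\log2+\E\{\imath(Y)1_{\mathcal E}\}=O(1),
$$
because $\E\,\imath(Y)^2\le I^C$. The entropy of $Pois(m)$ is $\frac12\log(2\pi em)+o(1)$, and so $H(T)=\frac I2\log(2\pi em)+o(I)$. By (b),
\begin{align*}
D(m^*\one)\le D(m\one)&\le\tfrac J2\log(2\pi em)+\tfrac K2\log(2\pi em^*)-\tfrac I2\log(2\pi em)+o(I)\\
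&=-\tfrac K2\log(1-\eta)+o(I).
\end{align*}
As $\eta$ is arbitrary, $D(m^*\one)=o(I)$, and Corollary \ref{entropy} applies.

(ii) Let $\tilde Y$ be a conditionally independent copy of $Y$, given $T$. If $Y\ne\tilde Y$, one of them differs from $d(T)$. Hence
$$
\E_\lambda\{1-\nu(Y)\}=\Prob_\lambda(Y\ne\tilde Y)\le2e^{-c\Omega},
$$
and the event $\mathcal F=\{1-\nu(Y)>e^{-c\Omega/2}\}$ has $\Prob_\lambda(\mathcal F)\le2e^{-c\Omega/2}$. The Kullback--Leibler divergence of $Pois(\mu)$ from $Pois(\lambda)$ is $B(\mu,\lambda)/2$. The data processing inequality gives
\begin{equation}\label{change}
\Prob_\mu(\mathcal F)\le\frac{B(\mu,\lambda)/2+\log2}{c\Omega/2-\log2}\to0 .
\end{equation}
Therefore $\E_\mu\{1-\nu(Y)\}\to0$, and (\ref{coin}) completes the proof.
\end{proof}

A test whose conditional level is at most $\alpha$ satisfies $\phi\le\alpha+1-\nu$. In case (ii), its limiting power is thus at most $\alpha$, and it is zero if the test is not randomized. This failure can occur even when the asymptotic test is reliable.

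\begin{corollary}\label{gap}
Let $\A$ be typical, $J/K\ge2+\eps$ and $\lambda\in RM_\lambda(\A)$. Suppose that $I^{-2}\min_i\lambda_i\to\infty$ and $\max_i\lambda_i\le(1-\eps)m^*$. Then the test that refers $B(Y)$ to $\chi^2_K$ has asymptotic level $\alpha$. If $|\PP h|^2/\sqrt K\to\infty$ and $|h|^2=o(K)$, its power at $\mu=\lambda+\Delta[\lambda^{1/2}]h$ tends to $1$, while the power of every exact test tends to $\alpha$.
\end{corollary}

\begin{proof}
Under both $\lambda$ and $\mu$, $|X|=O_p(\sqrt I)$, and (\ref{cubic}) gives $B(Y,\lambda)=|X|^2+o_p(\sqrt I)$. The difference $B(Y,\lambda)-B(Y)$ is the supremum, over $b$ in the range of $\Id-\PP$, of the concave function
$$
2b'X-2\sum_i\lambda_i\big\{\exp(b_i\lambda_i^{-1/2})-1-b_i\lambda_i^{-1/2}\big\}.
$$
Uniformly on $|b|\le C\sqrt I$, this equals $2b'X-|b|^2+o(\sqrt I)$. By concavity, the supremum is $|(\Id-\PP)X|^2+o_p(\sqrt I)$. So $B(Y)=Q+o_p(\sqrt K)$, and Lemma \ref{clt}(i) gives the level and the power. Finally, $B(\mu,\lambda)\le2|h|^2=o(\Omega)$, and Theorem \ref{mainP}(ii) applies.
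\end{proof}

Multinomial sampling is treated next. Let $\bar\A$ be $\A$ with the row $\one'$ added, if this row is not already in its row space. Since $RM_p(\A)\subseteq RM_p(\bar\A)$, the exact Bregman test for $\bar\A$ is exact for $RM_p(\A)$. It ignores at most one of the $K$ degrees of freedom. In part (i) below, $\PP$, $Z$ and $\mu$ are computed from $\bar\A$ and $\lambda=Np$. Then $\PP\lambda^{1/2}=0$, so the local alternative $q=\mu/N$ is a probability vector.

\begin{theorem}\label{mainM}
Let $\A$ be typical, with or without the overall effect. Let $p\in RM_p(\A)$, let the sample size be $N\ge I$, and let $0<\eps<1$ be fixed.
\begin{enumerate}
\item[(i)] If $\min_iNp_i\ge(1+\eps)m^*$, the exact Bregman test for $\bar\A$ satisfies (\ref{agreement}). Its power against a local alternative of size $x$ converges in probability to $\Phi(x-z_\alpha)$.
\item[(ii)] If $\max_iNp_i\le(1-\eps)m^*$, then $\E_q\phi(Y)\to\alpha$ for every sequence of exact tests of $RM_p(\A)$, conditional or not, and every sequence $q$ with $B(Nq,Np)=o(\Omega)$.
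\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\omega=(N/I)^{1/4}$, which tends to infinity, and let $N_0=N-\omega\sqrt N$. In one sequence of independent observations, let $Y$ count the first $N$, and let $Y^0$ count the first $n$, where $n\sim Pois(N_0)$ is independent of the sequence. Then $Y^0\sim Pois(N_0p)$ and $N_0p\in RM_\lambda(\bar\A)$. Theorem \ref{mainP}(i) applies to $Y^0$. Its statistic $Z^0$ therefore satisfies $\mathcal L(Z^0\mid\bar\A Y^0)\to\mathcal N(0,1)$ in probability.

The event $0\le N-n\le2\omega\sqrt N$ is determined by $\bar\A Y^0$ and has probability tending to $1$. On this event, $Y-Y^0$ is conditionally independent of $Y^0$, given $n$. Hence $\mathcal L(Z^0\mid\bar\A Y)\to\mathcal N(0,1)$ in probability, too. Further,
$$
\PP X=(N_0/N)^{1/2}\,\PP X^0+\PP\Delta[\lambda^{-1/2}](Y-Y^0),
$$
and the last term has conditional mean zero and covariance matrix at most $C\omega N^{-1/2}\PP$. As $\omega N^{-1/2}=o(K^{-1/2})$, it follows that $Z=Z^0+o_p(1)$. Lemma \ref{clt}(ii) now gives (\ref{agreement}).

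The likelihood ratio of the local alternative has second moment $\E(1+h'\tilde h/N)^N\le\E\exp(h'\tilde h)=O(1)$, where $\tilde h$ is an independent copy of $h$. So (\ref{agreement}) persists under the alternative. The same coupling still gives $Z=Z^0+o_p(1)$, the conditional mean of the last term being now $O(\omega N^{-1/2})h$. Lemma \ref{clt}(i), applied to $Y^0$, gives the power.

(ii) Let $M=\lceil Nw_{\max}/w_{\min}\rceil=N(1+o(1))$, and let $Y_n$ denote a table of $n$ observations. Because $\E_q\phi(Y_N)=\E_q\bar\phi(Y_M)$, inequality (\ref{coinM}) and the argument in (\ref{change}) reduce the claim to
\begin{equation}\label{goal}
\E_p\{1-\bar\nu(Y_M)\}\le e^{-c\Omega}\qquad\text{for some }c>0 .
\end{equation}
Consider the measure $\gamma(z)=\binom{z_+}{z}p^z$ on tables of all totals. Its restriction to $z_+=n$ is the distribution of $Y_n$. On each fiber it is proportional to $\bar\nu$, because $p^z=\theta^{\A z}$. Let $d$ be the map of Lemma \ref{decode} for $\lambda=Mp$, with error probability at most $e^{-c_1\Omega}$. Fix $0<\eta<1/4$ with $8\eta^2<c_1$, and put $\tau=\eta\sqrt{\Omega M}\le\eta M$ and $\bar w=w'p$. Call $t$ central if $|\one't-M\bar w|\le\bar w\tau$.

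By (a) and Hoeffding's inequality, for large $I$ and all $n\le2M$,
$$
\Prob_p(|w'Y_n-n\bar w|>\bar w\tau)\le2\exp\{-\eta^2\Omega\,\bar w^2/(w_{\max}-w_{\min})^2\}\le e^{-\Omega}.
$$
In particular, $\A Y_M$ is central with probability at least $1-e^{-\Omega}$. A table $z$ in a central fiber has $z_+\le2M$. If, in addition, $|z_+-M|>2\tau$, then $|w'z-z_+\bar w|>\bar w\tau$. Such tables have total $\gamma$-measure at most $2Me^{-\Omega}$.

If $|z_+-M|\le2\tau$, Stirling's formula shows that the ratio of $\gamma(z)$ to the $Pois(Mp)$ probability of $z$ is
$$
e^MM^{-z_+}z_+!\le C\sqrt M\,e^{4\eta^2\Omega}.
$$
As $M\le I^C$, the tables in central fibers with $z\ne d(\A z)$ have total $\gamma$-measure at most $e^{-c_2\Omega}$, for some $c_2>0$. On any fiber, $\sum_z\gamma(z)\{1-\bar\nu(z)\}$ is at most twice the $\gamma$-measure of the tables other than $d(t)$. The left hand side of (\ref{goal}) is therefore at most $e^{-\Omega}+2e^{-c_2\Omega}$, which completes the proof.
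\end{proof}

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{coupling}}

\medskip
Let $g(y)=\operatorname{sign}(y-m)B(y,m)^{1/2}$. Harremo\"es and Tusn\'ady (2012) proved that
$$
\Prob(Y<k)\le\Phi(g(k))\le\Prob(Y\le k),\qquad k=0,1,2,\dots
$$
Under the quantile coupling, this gives $|Y-g^{-1}(G)|\le1$, where $g^{-1}(z)=0$ for $z<-\sqrt{2m}$. By scaling, $g^{-1}(z)=m\psi(z/\sqrt m)$, where $\psi$ does not depend on $m$. The function $\psi$ is smooth near zero, with $\psi(0)=\psi'(0)=1$, and it grows at most quadratically. Hence $|\psi(t)-1-t|\le Ct^2$ for all real $t$, and the claim follows. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{clt}}

\medskip
(i) By Lemma \ref{coupling}, $X=h+G+\zeta$, where the pairs $(G_i,\zeta_i)$ are independent and centered, $G$ is standard normal, and $\max_i\E\zeta_i^4\to0$. The variance of $h'\PP(G+\zeta)$ is $O(|h|^2)=o(K)$. The variances of $G'\PP\zeta$ and $\zeta'\PP\zeta$ are $o(\sum_{i,j}P_{ij}^2)=o(K)$. Thus $Q-\E Q=G'\PP G-K+o_p(\sqrt K)$, where $G'\PP G\sim\chi^2_K$ and
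$$
\E Q=K+|\PP h|^2+\sum_iP_{ii}h_i\lambda_i^{-1/2}.
$$
Under (\ref{local}), $|\PP h|^2/\sqrt{2K}\to x$ in probability, and the last sum is $O_p(\sqrt{uI})=o_p(\sqrt K)$.

(ii) Both $B(Y,\lambda)-B(Y)$ and $|X|^2-Q$ are functions of $T$. It remains to show that $\sum_i\{B(Y_i,\lambda_i)-X_i^2\}$ equals a constant up to $o_p(\sqrt K)$. In the Poisson case, (\ref{cubic}) shows that the sum over any set of cells has variance $O(I/\min_i\lambda_i)$.

In the multinomial case, split the cells into a single cell and two groups, each of total probability at most $1/2$. The single cell contributes $O_p(1)$. The counts in either group have a density, relative to the corresponding Poisson distribution, that is at most
$$
\sup_{m\ge N/2}\ \max_k\ \Prob\{Pois(m)=k\}\big/\Prob\{Pois(N)=N\}\le C .
$$
So the Poisson conclusion carries over to each group. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{typical}}

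\medskip
Let the entries of $\A$ be independent and uniform on $\{0,1\}$. A subspace of dimension less than $J$ contains fewer than $2^J$ vectors with entries $0$ and $1$, so the rank is $J$ with probability at least $1-J2^{-K}$. With probability tending to $1$, all column sums are $J/2+O(\sqrt{I\log I})$, which gives (a).

Let $d_n$ be the expected Gram determinant of $n$ rows. The second moment matrix of a column of length $n$ is $(\Id+\one\one')/4$, and the Cauchy--Binet formula gives $d_n=(n+1)4^{-n}I!/(I-n)!$. Expansion in principal minors and Stirling's formula give
$$
\E\det(\A\A'+\Id)=\sum_{n=0}^J\binom Jnd_n\le d_J(1+4/K)^J=e^{o(I)}(2\pi em^*)^K .
$$
Markov's inequality yields (b).

For (c), fix $x>0$ and let $r=x\sqrt{Km^*}$. Then $I^{1/2+c}\le r\le I^C$, and (\ref{mstar}) gives
\begin{equation}\label{volume}
(2\pi e/I)^{I/2}(2/\pi)^{J/2}\,r^K=x^K .
\end{equation}
Let $n(r)$ be the number of non-zero integer vectors with $\A v=0$ and $|v|\le r$. It will be shown that
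\begin{equation}\label{count}
\E\,n(r)\le e^{o(I)}x^K+o(1).
\end{equation}
As $n(r)$ is an integer, it then follows that $\Prob\{n(r)>e^{\eta I}x^K\}\to0$ for every $\eta>0$. A diagonal argument over rational $x$ and $\eta$ produces the sets $\mathcal A_I$.

Write $\|\cdot\|$ for the distance to the nearest integer, let $l=\log I$, and define
$$
\rho(v)=\int_0^1\exp\Big(-\frac{\pi^2}{2}\sum_i\|\xi v_i\|^2\Big)d\xi .
$$
By Fourier inversion and the inequality $|\cos\pi t|\le\exp(-\pi^2\|t\|^2/2)$, a random row is orthogonal to $v\ne0$ with probability at most $\min\{1/2,\rho(v)\}$. If $|v|\le r$, at most $\sqrt I$ coordinates exceed $rI^{-1/4}$ in absolute value. Replacing them by zero does not decrease $\rho$, and each resulting vector arises from at most $e^{o(I)}$ vectors. Hence
\begin{equation}\label{sum}
\E\,n(r)\le e^{o(I)}\sum_{v\in\mathcal V}\min\{1/2,\rho(v)\}^J,
\end{equation}
where $\mathcal V=\{v\in\mathbb Z^I:|v|\le r,\ \max_i|v_i|\le rI^{-1/4}\}$.

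\medskip
\emph{Step 1: a rough count.} Uniformly for $1\le\sigma\le r$,
\begin{equation}\label{rough}
\#\{v\in\mathcal V:\rho(v)\ge1/\sigma\}\le e^{o(I)}\big(1+\sigma l^2I^{-1/2}\big)^I .
\end{equation}
To see this, choose the coordinates of such a vector one by one. Let $\rho_i\ge1/\sigma$ be the integral formed from the first $i$ coordinates, and let $\varphi_i$ be its integrand divided by $\rho_i$. For an integer $k$, put $\|k\|_i^2=\int_0^1\|\xi k\|^2\varphi_i(\xi)\,d\xi$. Since $e^{-\pi^2t^2/2}\le1-t^2$ for $|t|\le1/2$, one has $\rho_{i+1}/\rho_i\le1-\|v_{i+1}\|_i^2$. Therefore $\sum_i\|v_{i+1}\|_i^2\le\log\sigma=O(l)$. So, apart from $O(I/l^2)$ exceptional positions, $v_{i+1}$ belongs to
$$
\mathcal S_i=\{k\in\mathbb Z:\|k\|_i\le l^{3/2}I^{-1/2}\},
$$
a set determined by the earlier coordinates. The exceptional positions and values can be chosen in $e^{o(I)}$ ways.

Let $j=\lfloor I^{1/2}l^{-3/2}/(2\pi)\rfloor$. A sum $k$ of $j$ elements of $\mathcal S_i$ has $\|k\|_i\le1/(2\pi)$, and hence $\int_0^1\cos(2\pi k\xi)\varphi_i(\xi)\,d\xi\ge1/2$. By Parseval's identity, there are at most $4\int_0^1\varphi_i^2\le4\sigma$ such integers. On the other hand, the number of distinct sums is at least $j(\#\mathcal S_i-1)$. Thus $\#\mathcal S_i\le1+4\sigma/j$, and (\ref{rough}) follows.

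\medskip
\emph{Step 2: vectors with large $\rho$.} Let $b=3/\kappa$. By (\ref{rough}), the vectors with $\rho\ge I^{-1/4}$ contribute at most $e^{o(I)}2^{-J}$ to (\ref{sum}). For $I^{1/4}\le\sigma\le2rl^{-b}$, those with $1/\sigma\le\rho\le2/\sigma$ contribute at most
$$
e^{O(I)}\max\big\{I^{-J/4},\ l^{2I}I^{-I/2}\sigma^K\big\}\le e^{O(I)}\,l^{-I},
$$
by (\ref{volume}) and $bK\ge3I$. Summation over $O(l)$ dyadic values of $\sigma$ shows that the vectors with $\rho\ge l^b/r$ contribute $o(1)$.

\medskip
\emph{Step 3: a sharp bound on $\rho$ for the remaining vectors.} Let $v\in\mathcal V$ have $\rho(v)<l^b/r$, and put $R=|v|$. As $\rho(v)\ge c/(1+R)$, one has $R\ge crl^{-b}$. Let
$$
\Xi=\Big\{\xi\in\mathbb R/\mathbb Z:\sum_i\|\xi v_i\|^2\le l^2\Big\},\qquad \chi=I^{1/4}/(2r).
$$
The complement of $\Xi$ contributes at most $e^{-l^2}=o(1/R)$ to $\rho(v)$. If two points of $\Xi$ are at distance $t\le\chi$, then $|tv_i|\le1/2$ for all $i$, and the triangle inequality gives $t\le2l/R=o(\chi)$. So $\Xi$ splits into clusters of diameter at most $2l/R$, which are more than $\chi$ apart.

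Fix a point $\xi_0$ of a cluster, and discard the at most $16l^2$ coordinates with $\|\xi_0v_i\|>1/4$. The remaining vector has length $R(1-o(1))$. For each remaining coordinate, the integer nearest to $\xi v_i$ is constant on the cluster, because $2l|v_i|/R=o(1)$. Comparison with a Gaussian integral shows that the cluster contributes at most $(1+o(1))\sqrt{2/\pi}/R$ to $\rho(v)$. Let $k$ be the smaller of the number of clusters and $\lceil2l^b\rceil$. In view of $\rho(v)<l^b/r$, in either case
\begin{equation}\label{sharp}
\rho(v)\le(1+o(1))\sqrt{2/\pi}\;k/R .
\end{equation}

\medskip
\emph{Step 4: a sharp count.} The number of vectors in Step 3 with given $R$ and $k$ is at most
\begin{equation}\label{fine}
e^{o(I)}(2\pi e/I)^{I/2}(R/k)^I .
\end{equation}
Suppose first that $k\ge2$. Two points from different clusters differ by some $\xi\in(\chi,1/k]$. Round $\xi$ down to a multiple of $1/r$, and denote the result by $1/q$. There are at most $r$ possible values of $q$. Each satisfies $k\le q\le2/\chi$ and $\sum_i\|v_i/q\|^2\le9l^2$. With $\eta=I^{-1/3}$, all but $9l^2I^{2/3}$ coordinates therefore lie in $\mathcal G=\{j\in\mathbb Z:\|j/q\|\le\eta\}$. The value of $q$ and the exceptional coordinates can be chosen in $e^{o(I)}$ ways.

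The set $\mathcal G$ is a union of at most $1+2\eta q$ sets, in each of which the gaps are at least $q(1-2\eta)$. With $\tau=R/\sqrt I$, comparison with an integral gives
$$
\sum_{j\in\mathcal G}e^{-j^2/(2\tau^2)}\le(1+2\eta q)\Big(1+\frac{\sqrt{2\pi}\,\tau}{q(1-2\eta)}\Big)\le(1+o(1))\frac{\sqrt{2\pi}\,\tau}{k}.
$$
The last inequality holds because $k=O(l^b)$, while $\eta$, $1/\tau$ and $\eta q/\tau=O(l^bI^{-1/12})$ are all $O(I^{-c})$. For $k=1$, the final bound holds with $\mathcal G=\mathbb Z$. The product of the weights $e^{-v_i^2/(2\tau^2)}$ over the non-exceptional coordinates is at least $e^{-I/2}$, and $\tau/k\to\infty$. This proves (\ref{fine}).

All the bounds are uniform in $R$ and $k$, and there are at most $I^C$ pairs $(R^2,k)$. By (\ref{sharp}) and (\ref{fine}), the vectors of Step 3 contribute at most $e^{o(I)}(2\pi e/I)^{I/2}(2/\pi)^{J/2}r^K$ to (\ref{sum}). Together with (\ref{volume}) and Step 2, this proves (\ref{count}).

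Finally, adding the row $\one'$ raises every column sum by one, multiplies the determinant in (b) by at most $I+1$, and shrinks the kernel. It changes $m^*$ by a factor $1+O(l/I)$. So (a), (b) and (c) are preserved. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{decode}}

\medskip
Let $m=(1-\eps)m^*$. It suffices to treat $\lambda=m\one$. Indeed, for a smaller $\lambda$, one may draw an independent $\tilde Y\sim Pois(m\one-\lambda)$, recover $Y+\tilde Y$ from $\A Y+\A\tilde Y$, and subtract $\tilde Y$. Some fixed value of $\tilde Y$ does at least as well as the random one.

For $\lambda=m\one$, the matrix $\PP$ projects onto the kernel of $\A$. Let $d(t)$ minimize $|\PP(y-m\one)|$ over the fiber of $t$. If $d(\A Y)\ne Y$, some non-zero integer vector $v$ in the kernel satisfies $|\PP X+v/\sqrt m|\le|\PP X|$.

By Lemma \ref{coupling}, $X=G+\zeta$, where $G$ is standard normal and
$$
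|\zeta|\le Cm^{-1/2}\Big\{\sqrt I+\Big(\sum_iG_i^4\Big)^{1/2}\Big\}.
$$
Fix a small $\eta>0$ and put $g=\PP G$. The variables $(\sum_iG_i^4)^{1/4}$ and $|g|$ are $1$-Lipschitz functions of $G$, and the first has mean at most $(3I)^{1/4}$. By Gaussian concentration, outside an event of probability at most $e^{-c\Omega}$,
$$
|\zeta|\le\eta\sqrt K\qquad\text{and}\qquad(1-\eta)\sqrt K\le|g|\le(1+\eta)\sqrt K .
$$
An error then requires that both $|g|$ and $|g+v/\sqrt m|$ be at most $R=(1+3\eta)\sqrt K$, for some $v$ as above. In particular, $|v|^2\le4mR^2$.

Consider the vectors $v$ with $s\le|v|^2/(mR^2)\le s+\eta$, where $s\in[0,4]$ is a multiple of $\eta$. For each of them, the two conditions place $g$ in a $K$-dimensional ball of radius $R\sqrt{1-s/4}$. The unit ball has volume at most $(2\pi e/K)^{K/2}$, and on the shell above, the density of $g$ is at most $(2\pi)^{-K/2}e^{-(1-\eta)^2K/2}$. So each vector accounts for a probability of at most $e^{4\eta K}(1-s/4)^{K/2}$. By (c), the number of these vectors is at most
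$$
e^{o(I)}\{(s+\eta)(1+3\eta)^2(1-\eps)\}^{K/2}.
$$
Since $(s+\eta)(1-s/4)\le1+\eta$, the sum over the finitely many values of $s$ is at most $e^{o(I)+8\eta K}(1-\eps)^{K/2}$. For small $\eta$, this is at most $e^{-cI}$. \qed

\end{document}
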